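# A phase rule for the Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many patterns can share the mass of the Gibbs measure of the Hopfield model along a subsequence of volumes, for one fixed realization of the disorder. The patterns are independent and symmetric Bernoulli, there is no external field, and $\beta>1$ is fixed. For $M=\lfloor\alpha N\rfloor$ patterns and $0<\alpha<\alpha_0(\beta)$ we prove that, almost surely, 1) the weight outside the three heaviest patterns tends to zero, and 2) every division of the mass into three parts is approached infinitely often. For $M=\lfloor(\ln N)^a\rfloor$ the number three is replaced by $3+\lfloor 2/a\rfloor$. In that case, except for a countable set of exponents $a$, we also find all weak $\ell_2$ limit points of the overlap distribution. They form an explicit skeleton of the simplex spanned by the pairs of Mattis states, and there are none if $a>1$.

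## Table of contents

1. Introduction
2. The model and its limiting weights
3. Local analysis of the free energy function
4. Adding a site or a pattern
5. Comparison with independent Gaussians
6. Upper bounds on the probability of ties
7. Recurrence
8. Proofs of the theorems

References

## 1. Introduction

At low temperature and small load $M/N$, the Hopfield model [FP, Ho] with $N$ sites and $M$ patterns has one pair of phases for each pattern. Amit, Gutfreund and Sompolinsky [AGS] predicted this picture. It became a theorem through the work of Bovier, Gayrard, Picco and Talagrand [BGP, BG1, BG2, T2], which also describes each single phase in detail. More recently, the limiting free energy has been shown to exist and has been computed at all loads and temperatures [BD, ABCHIM].

The division of the mass among the phases is a finer matter, since it depends on terms of order one in the logarithm of the partition function. Newman and Stein [NS] stressed that it may change erratically with the volume. Külske [Ku] described this in the Hopfield model with a fixed number of patterns, and a Gaussian variant is treated in [BvEN]. For a growing number of patterns, the closest work is that of Bovier and Mason [BM]. Assuming $M^2\ln M/N\to0$, they found the law of the largest weights and showed that, with probability tending to one, a single pair of phases carries almost all the mass.

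Such statements concern a typical volume. In Sections 2.4 and 2.5 of their review [BG1], Bovier and Gayrard consider a different object: the set of all limit points of the overlap distribution for one realization of the disorder. They ask when there are limit points in the $\ell_2$ topology, and they report Külske's negative example and his positive result for $M<\ln N$. As we recall it, [BM] also shows that the weight of a fixed pattern tends to zero almost surely when $M$ lies between a high power of $\ln N$ and a small power of $N$. In that range Theorem 2.2(ii) below should be credited to Bovier and Mason.

The set of limit points is sensitive to rare volumes, at which several patterns compete. This suggests a question that we have not seen asked: *how many patterns can coexist at infinitely many volumes?* At small positive load the answer is three. Triple points recur forever, and quadruple points eventually stop. The answer is still three for $M=\lfloor(\ln N)^a\rfloor$ with $a>2$, and it goes up by one at each of the exponents $a=2,1,\frac23,\frac12,\dots$. The same estimates answer the question of [BG1] for the growth laws specified in Theorem 2.2.

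The reason is that, as the volume grows, the differences between the free energies of $k$ phases move almost like an isotropic random walk in dimension $k-1$. This walk is recurrent precisely for $k\le3$. To use this observation we must follow free energies of order $N$ down to differences of order one, although at positive load no explicit expansion to that accuracy is available. The drift must also be bounded without losing a logarithm, because $k=3$ is a borderline case. Finally, the identity of the leading patterns keeps changing, and new patterns keep arriving.

Several ingredients come from earlier work. Local convexity and its use through the Brascamp–Lieb inequalities are from [BG1, Section 8], and our Lemma 4.1 sharpens their Lemma 8.6. Excluding mixtures by the transience of a free energy difference is an idea of van Enter, Medved' and Netočný [vEMN], for the Ising model with random boundary conditions. Our Lyapunov functions are of Lamperti's type [La], and comparisons with Bessel processes are familiar from collisions of Brownian particles [IK]. Section 5 is a multiplicative form of the Lindeberg method for smoothed maxima [Ch, CCK].

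Section 2 states the results, and Section 3 collects the consequences of convexity. Section 4, the technical core, computes the effect of one more site or pattern. Section 5 treats the leading free energies at a fixed volume. Sections 6 and 7 bound the probability of a tie from above and from below, and Section 8 concludes.

We do not treat the limit $\beta\uparrow\infty$ at fixed load, and we do not try to optimize the bound on the load.

## 2. The model and its limiting weights

### 2.1. Definitions.

Let $\xi_i^\mu$, $i,\mu\ge1$, be independent symmetric signs. The $N\times M$ matrix $\xi$ has rows $\xi_i$ and columns $\xi^\mu$, the patterns. For $\sigma\in\{-1,1\}^N$ put $m(\sigma)=N^{-1}\sum_i\xi_i\sigma_i\in\mathbb R^M$. The Gibbs measure is proportional to $\exp(\beta N|m(\sigma)|^2/2)$. The *induced measure* $\mathcal Q_N$ is the law of $m(\sigma)$, regarded as a measure on $\ell_2$.

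We fix $\beta>1$, and $m^*$ is the positive solution of $m^*=\tanh\beta m^*$.

We call $M(N)$ *admissible* if $M(N)=\lfloor\ell(N)\rfloor$ for large $N$, where $\ell:[0,\infty)\to[0,\infty)$ is concave and unbounded. Its *load* is $\alpha=\lim\ell(N)/N$. Examples are $\lfloor\alpha N\rfloor$, $\lfloor N^a\rfloor$ with $0<a<1$, and $\lfloor(\ln N)^a\rfloor$ with $a>0$.

We use the following localization theorem ([BGP] for $\alpha=0$, and [BG1, Theorem 6.2] for $\alpha>0$). For every $r>0$, if $\alpha$ is smaller than a positive number depending on $\beta$ and $r$, then almost surely
$$\mathcal Q_N\Big(\bigcup_{\mu,\pm}\{|m\mp m^*e^\mu|\le r\}\Big)\to1.\tag{2.1}$$

The *weight* $w_\mu(N)$ is the Gibbs probability that $\mu$ is the first index at which $|m^\nu(\sigma)|$ is maximal. By (2.1), it is asymptotically the mass of the pair of phases near $\pm m^*e^\mu$. Let $w^\downarrow(N)\in\ell_1$ be the decreasing rearrangement of the weights, padded with zeros.

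### 2.2. The phase rule.

Let $\Sigma_k$ be the set of nonincreasing probability vectors with at most $k$ nonzero entries.

**Theorem 2.1.** *For every $\beta>1$ there is $\alpha_0(\beta)>0$ with the following property. Let $M$ be admissible with load $\alpha<\alpha_0(\beta)$.*

*(i) If $\liminf\ln M(N)/\ln\ln N>2$, then almost surely the sequence $w^\downarrow(N)$ is relatively compact in $\ell_1$, and its set of limit points is $\Sigma_3$. This applies in particular to $M=\lfloor\alpha N\rfloor$ with $0<\alpha<\alpha_0(\beta)$.*

*(ii) If $M=\lfloor(\ln N)^a\rfloor$ with $a>0$, the same holds with $\Sigma_{3+\lfloor2/a\rfloor}$ in place of $\Sigma_3$.*

**Remark.** By Corollary 5.2 below, the largest weight tends to one in probability. The mixtures in Theorem 2.1 therefore occur at exceptional volumes and are invisible in limits in law.

### 2.3. The cluster set of the induced measures.

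Let $\mathcal C$ be the set of weak limit points of $\mathcal Q_N$ among probability measures on $\ell_2$, with its norm topology. Put
$$\gamma(k)=k+\tfrac12(k-3)_+ .$$

**Theorem 2.2.** *Let $\beta>1$, and let $M$ be admissible with load $\alpha<\alpha_0(\beta)$.*

*(i) Let $M=\lfloor(\ln N)^a\rfloor$, where $0<a<1$ and $a\gamma(k)\ne1$ for all $k\ge1$. Let $k^*$ be the largest $k$ with $a\gamma(k)<1$. Almost surely, $\mathcal C$ consists exactly of the measures*
$$\sum_\mu w_\mu\,\tfrac12\big(\delta_{m^*e^\mu}+\delta_{-m^*e^\mu}\big),$$
*where $w$ is a probability vector on $\mathbb N$ with at most $k^*$ nonzero entries.*

*(ii) If $\liminf\ln M(N)/\ln\ln N>1$, then almost surely $w_\mu(N)\to0$ for every $\mu$, and $\mathcal C$ is empty.*

**Remark.** Thus single pairs appear in $\mathcal C$ below $a=1$, edges below $\frac12$, triangles below $\frac13$, and tetrahedra below $\frac29$. We make no claim about $\mathcal C$ at the thresholds themselves.

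### 2.4. Conventions.

The spins do not appear again, and $\sigma^2$ will denote a variance. Both $N$ and $M$ are large. Constants $C_0$ depend only on $\beta$. Constants $c,C$ may also depend on other fixed parameters, but not on $N$, $M$ or the labels of patterns.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. The symbol $O_p(x)$ stands for a variable whose norm is at most $C_px$ for every fixed $p$. An event holds *with overwhelming probability* (w.o.p.) if, for every $K$, it eventually fails with probability at most $M^{-K}$.

An event is *negligible* if its probability is at most $e^{-N^c}$. For variables bounded by a power of $N$, such an event contributes less than any power of $1/N$ to the norms $\|\cdot\|_p$ with $p\le\ln N$. We discard these contributions without comment.

Finally, $X$ is *$s$-subgaussian* under a measure $\langle\cdot\rangle$ if $\langle e^{t(X-\langle X\rangle)}\rangle\le e^{s^2t^2/2}$ for all real $t$.

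## 3. Local analysis of the free energy function

Put $f(x)=\ln\cosh\beta x$ and $\kappa=\beta-f''(m^*)>0$. Note that $f'(m^*)=\beta m^*$ and $f''=\beta^2-(f')^2$. The convolution of $\mathcal Q_N$ with the centered Gaussian law of covariance $(\beta N)^{-1}I$ has density proportional to $e^{-V}$, where
$$V(z)=V_{N,M}(z)=\frac{\beta N}2|z|^2-\sum_{i\le N}f(\xi_i\cdot z).$$
This is the function $\beta N\Phi$ of [BG1]. Let $B_\mu$ be the ball of radius $\rho$ around $m^*e^\mu$, and set
$$F_\mu=F_\mu(N,M)=\ln\int_{B_\mu}e^{-V},\qquad F_{\mu\nu}=F_\mu-F_\nu,\qquad \tilde w_\mu=\frac{e^{F_\mu}}{\sum_\nu e^{F_\nu}}.$$
The $F_\mu$ are exchangeable, and $|F_{\mu\nu}|\le CN^2$.

We fix $\rho$ small in terms of $\beta$; all smallness requirements below involve only constants $C_0$. We then fix $\alpha_0\le\rho^5/4$ so small that (2.1) holds with $r=\rho/2$ for $\alpha<\alpha_0$. The Gaussian displacement is shorter than $\rho/2$ with probability tending to one, and $V$ is even. Hence
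$$\|w(N)-\tilde w(N)\|_1\to0\quad\text{almost surely}.\tag{3.1}$$

The estimates of Sections 3 and 4.1–4.3 hold for all large $N,M$ with $M\le2\alpha_0N$. Let $A=\xi^T\xi/N$. The next lemma is a two-sided form of [BG1, Theorem 8.1].

**Lemma 3.1.** *Let $M\le\rho^5N$. Let $\mathcal G=\mathcal G_{N,M}$ be the event that $\|A-I\|\le\rho^2$ and*
$$\|N^{-1}\nabla^2V(z)-\kappa I\|\le\rho^{1/3}\quad\text{whenever }|z-m^*e^\mu|\le2\rho\text{ for some }\mu .$$
*Then $\mathbb P(\mathcal G^c)\le e^{-cN}$.*

**Proof.** We use the standard bounds [V, Theorems 4.4.5 and 4.6.1]. An $n\times M$ sign matrix has norm at most $C_0(\sqrt n+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$. With the same probability, $\|A-I\|\le C_0(\sqrt M+t)/\sqrt N$, provided $\sqrt M+t\le\sqrt N$.

Take a union bound over sets of rows. Outside an event of probability $e^{-cN}$, we get $\|A-I\|\le\rho^2$, and
$$\Big\|N^{-1}\sum_{i\in\mathcal I}\xi_i\xi_i^T\Big\|\le C_0\rho\ln(1/\rho)\qquad\text{for all }|\mathcal I|\le8\rho N .$$
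With $v=z-m^*e^\mu$ we have $|f''(\xi_i\cdot z)-f''(m^*)|\le C_0\min(1,|\xi_i\cdot v|)$. At most $8\rho N$ rows satisfy $|\xi_i\cdot v|>\sqrt\rho$. The norm in the statement is therefore at most $C_0(\rho^2+\sqrt\rho+\rho\ln(1/\rho))\le\rho^{1/3}$. ∎

Let $\langle\cdot\rangle_\mu$ be the probability measure proportional to $e^{-V}$ on $B_\mu$. Under it we write $v=z-m^*e^\mu$ and $v_\mu=\langle v\rangle_\mu$. Put $u_\mu=(A-I)e^\mu$, so that $\nabla V(m^*e^\mu)=-\beta m^*Nu_\mu$.

**Lemma 3.2.** *On $\mathcal G$ the following hold.*

*(i) Under $\langle\cdot\rangle_\mu$, every 1-Lipschitz function is $CN^{-1/2}$-subgaussian, and $\operatorname{Var}\phi\le CN^{-1}\langle|\nabla\phi|^2\rangle_\mu$ for smooth $\phi$.*

*(ii) $\langle|v|^2\rangle_\mu\le C_0(|u_\mu|^2+M/N)$, and $\langle 1_{|v|>\rho/2}\rangle_\mu\le e^{-cN}$.*

*(iii) $|\kappa v_\mu-\beta m^*u_\mu|\le\rho^{1/3}\langle|v|\rangle_\mu+e^{-cN}$.*

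*Parts (i) and (ii) remain true if $B_\mu$ is replaced by a convex set lying between $B_\mu$ and the concentric ball of radius $2\rho$.*

**Proof.** Part (i) holds for any density $e^{-V}$ on a convex set on which $\nabla^2V\ge\kappa N/2$; see [BL, BoL].

Apply the divergence theorem to $ve^{-V}$. The boundary term is nonnegative, so $\langle v\cdot\nabla V\rangle_\mu\le M$. Also
$$v\cdot\nabla V\ge\tfrac12\kappa N|v|^2-\beta m^*N|u_\mu||v| .$$
This gives the first bound in (ii). Since $|u_\mu|\le\rho^2$, it implies $\langle|v|\rangle_\mu\le\rho/4$. The second bound then follows from (i).

For (iii), take a smooth cutoff $\chi$ that equals one for $|v|\le\rho/2$ and vanishes near $\partial B_\mu$. Then $\langle\nabla V\rangle_\mu=\langle\nabla\chi+(1-\chi)\nabla V\rangle_\mu$, which is exponentially small by (ii). Now average the inequality $|N^{-1}\nabla V+\beta m^*u_\mu-\kappa v|\le\rho^{1/3}|v|$. ∎

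The coordinates of $u_\mu$ other than the $\mu$-th, which vanishes, are independent averages of $N$ signs. Bernstein's inequality gives $\||u_\mu|\|_p\le C_0\sqrt{M/N}$ for $p\le M$. Let $\Pi$ be a projection that deletes a bounded number of coordinates. From (ii) and (iii) we obtain, for $p\le\ln M$,
$$\big\|\langle|v|^2\rangle_\mu^{1/2}\big\|_p\le C_0\sqrt{M/N},\qquad \big\||\Pi v_\mu|\big\|_2\ge\frac{\beta m^*}{2\kappa}\sqrt{M/N}.\tag{3.2}$$

## 4. Adding a site or a pattern

We use repeatedly Talagrand's inequality [T1, Theorem 6.6]: a convex $L$-Lipschitz function on $[-1,1]^d$, evaluated at independent symmetric signs, is $CL$-subgaussian.

### 4.1. A cavity estimate.

**Lemma 4.1.** *Let $(Y,\chi)\in\mathbb R^d\times\mathbb R$ be bounded and centered under $\langle\cdot\rangle$. Suppose that every 1-Lipschitz function of $Y$ is $s$-subgaussian, and that $\chi$ is $t$-subgaussian. If $\zeta$ is uniform on $\{-1,1\}^d$, then for $q\ge1$*
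$$\Big\|\ln\langle e^{\zeta\cdot Y+\chi}\rangle-\tfrac12\langle|Y|^2\rangle\Big\|_{L^q(\zeta)}\le C\big(\sqrt q\,s^2\sqrt d+s^4d+st\sqrt d+t^2\big).$$

**Proof.** The function $h(y)=\ln\langle e^{\zeta\cdot Y+y\chi}\rangle$ is convex, and $0\le h(y)\le s^2d+y^2t^2$. Thus $|h(1)-h(0)|\le s^2d/y+yt^2$ for all $y\ge1$. Optimizing gives the last two error terms, so we may assume $\chi=0$.

The function $\Lambda(x)=\ln\langle e^{x\cdot Y}\rangle$ is convex and lies between $0$ and $s^2|x|^2/2$. Its gradient on the cube is therefore at most $2s^2\sqrt d$. By Talagrand's inequality, $\Lambda(\zeta)$ is $Cs^2\sqrt d$-subgaussian, and its mean differs from $\ln\mathbb Ee^{\Lambda(\zeta)}$ by at most $Cs^4d$.

It remains to estimate $\mathbb Ee^{\Lambda(\zeta)}=\langle\prod_l\cosh Y_l\rangle$. By Jensen's inequality and $\ln\cosh y\ge y^2/2-y^4/12$, its logarithm is at least $\frac12\langle|Y|^2\rangle-Cs^4d$.

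For the upper bound let $r=\langle|Y|\rangle$, so that $r^2\le\langle|Y|^2\rangle\le s^2d$. If $s^2\le\frac12$ and $G$ is a standard Gaussian, then
$$\Big\langle\prod_l\cosh Y_l\Big\rangle\le\langle e^{|Y|^2/2}\rangle=\mathbb E\langle e^{G|Y|}\rangle\le\mathbb Ee^{Gr+s^2G^2/2}\le\exp\big(\tfrac12r^2+s^2r^2+s^2\big).$$
If $s^2>\frac12$, the lemma follows from the trivial bound $s^2d\le2s^4d$. ∎

### 4.2. Self-averaging.

Define
$$U_\mu=\langle|v-v_\mu|^2\rangle_\mu,\qquad \tau(z)=\big(N^{-1/2}f'(\xi_i\cdot z)\big)_{i\le N},\qquad t_\mu=\langle\tau\rangle_\mu .$$
We have $|\tau|\le\beta$, and on $\mathcal G$ the map $\tau$ is $C_0$-Lipschitz.

We shall need to compare systems that share some rows. A *state* is a measure $\langle\cdot\rangle_\mu$ built from a prescribed set of $N$ rows, taken from a common pool of $2N$ independent rows.

**Proposition 4.2.** *Let $2\le p\le\ln M$.*

*(i) Let $\mathbf v$ be the list of the vectors $v_\mu$ of at most four states. Let $\psi$ be a function on the corresponding product of balls of radius $\rho$, with $\nabla\psi(0)=0$ and $\|\nabla^2\psi\|\le C$. If $Z=\psi(\mathbf v)$ or $Z=U_\mu$, then $\|Z-\mathbb EZ\|_p\le C\sqrt{pM}/N$.*

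*(ii) If $Z=t_\mu\cdot t_\nu$, where possibly $\mu=\nu$, then $\|Z-\mathbb EZ\|_p\le C\sqrt{p/N}$.*

**Proof.** Fix a row $i$. For a state that contains it, let $\langle\cdot\rangle^i$ be obtained by deleting the term $f(\xi_i\cdot z)$ from $V$. Leave the other states unchanged. We work on the event that all the systems, with row $i$ removed, satisfy the bounds of Lemma 3.1. This event does not depend on $\xi_i$, and its complement is negligible.

The modified potential is $V_{N-1,M}+\beta|z|^2/2$. Hence Lemma 3.2(i) and the first bound of (3.2) hold for $\langle\cdot\rangle^i$, with other constants.

Let $\phi$ not depend on $\xi_i$, and let $s$ be its standard deviation under $\langle\cdot\rangle^i$. We claim that
$$|\langle\phi\rangle-\langle\phi\rangle^i|\le Cs\sqrt{M/N},\qquad \|\langle\phi\rangle-\langle\phi\rangle^i\|_{L^q(\xi_i)}\le Cs\sqrt{q/N}.\tag{4.1}$$
Assume $\langle\phi\rangle^i=0$. Put $\bar z=z-\langle z\rangle^i$ and $h(x)=\langle\phi\,e^{\beta x\cdot\bar z}\rangle^i$. The average $\langle\phi\rangle$ is a convex combination of the two numbers $h(\pm\xi_i)/\langle e^{\pm\beta\xi_i\cdot\bar z}\rangle^i$. The denominators are at least one, so
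$$|\langle\phi\rangle|\le|h(\xi_i)|+|h(-\xi_i)| .$$
Splitting $\phi$ into its positive and negative parts writes $h$ as a difference of two convex functions. For $|x|\le\sqrt M$, the derivative of either of them in a unit direction $e$ is at most
$$\beta s\,\big(\langle(e\cdot\bar z)^4\rangle^i\,\langle e^{4\beta x\cdot\bar z}\rangle^i\big)^{1/4}\le Cs/\sqrt N .$$
Since $h(0)=0$, the first bound in (4.1) follows. The mean of $h(\xi_i)$ is the covariance of $\phi$ with $\prod_l\cosh\beta\bar z^l$. This product is $C$-Lipschitz on the ball, so the mean is at most $Cs/\sqrt N$ in absolute value. Talagrand's inequality gives the second bound.

Let $Z^i$ be computed with the measures $\langle\cdot\rangle^i$, and with the $i$-th coordinate of $\tau$ set to zero. It does not depend on $\xi_i$. We claim that
$$\|Z-Z^i\|_{L^q(\xi_i)}\le C\sqrt q\,\Gamma_i/N.\tag{4.2}$$
Here $\Gamma_i=1$ in case (ii). In case (i), $\Gamma_i$ is $\sqrt{M/N}$ plus the sum of $(\langle|v|^2\rangle^i)^{1/2}$ over the states.

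For $Z=\psi(\mathbf v)$, apply the first bound in (4.1) to linear functions. It shows that $\mathbf v$ moves by at most $C\sqrt M/N$, so the second order Taylor term is $O(M/N^2)$. The first order term is covered by the second bound in (4.1), because the gradient of $\psi$ at $\mathbf v^i$ is $O(\Gamma_i)$.

For $U_\mu=\langle|v|^2\rangle_\mu-|v_\mu|^2$, use in addition $\phi=|v|^2$. By Lemma 3.2(i) it has $s\le C\Gamma_i/\sqrt N$.

In case (ii), removing the $i$-th coordinate of $\tau$ changes $Z$ by $O(1/N)$. The rest is the argument for $\psi$, applied to linear functions of $\tau$. This proves (4.2).

Now let $d_i$ be the martingale differences of $Z$ as the rows are revealed. For $p\ge2$, Pinelis' inequality [P, Theorem 4.1] states that
$$\|Z-\mathbb EZ\|_p\le C\sqrt p\,\Big\|\sum_i\mathbb E[d_i^2\mid\xi_1,\dots,\xi_{i-1}]\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_i|d_i|\big\|_p .$$
Put $\Gamma=\max_i\|\Gamma_i\|_p$. By (4.2) with $q=2$ and Jensen's inequality, the first term is at most $C\Gamma\sqrt{p/N}$. By (4.2) with $q=p$, the second is at most $Cp^{3/2}N^{1/p}\Gamma/N$. We may assume $p\ge4$, and then this is also at most $C\Gamma\sqrt{p/N}$. In case (i), (3.2) gives $\Gamma\le C\sqrt{M/N}$. ∎

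### 4.3. The increments.

An *elementary step* adds either a row or a column to $\xi$. Its *duration* is $\epsilon=M/N$ for a row and $\epsilon=1$ for a column. Let $\Delta_\mu$ and $\Delta_{\mu\nu}$ be the resulting changes of $F_\mu$ and $F_{\mu\nu}$. Let $\mathbb E'$ be the expectation over the new entries.

**Proposition 4.3.** *There is a deterministic $\sigma^2\in[c\epsilon,C\epsilon]$ such that, for all distinct $\mu,\nu\le M$:*

*(a) $\|(\mathbb E'|\Delta_{\mu\nu}|^q)^{1/q}\|_p\le C_q\sqrt\epsilon$ for $2\le q\le p\le\ln M$;*

*(b) $\|\mathbb E'\Delta_{\mu\nu}\|_p\le C\epsilon\sqrt{p/M}$ for $2\le p\le\ln M$;*

*(c) $\mathbb E'\Delta_{\mu\nu}^2=2\sigma^2+O_p(\epsilon/\sqrt M)$.*

**Remark.** The factor $\sqrt p$ in (b) is essential. It will bound all drifts by $C\epsilon\sqrt{\ln M/M}$, and $\sqrt{M/\ln M}$ will turn out to be the scale of the gaps between the leading free energies.

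**Proof.** Put $2\sigma^2=\mathbb E\Delta_{\mu\nu}^2$, which does not depend on the pair. We work on $\mathcal G$.

*Adding a row $\eta$.* We have $\Delta_\mu=\ln\langle e^{-\beta|z|^2/2}\cosh(\beta\eta\cdot z)\rangle_\mu$. Define
$$\begin{aligned}g_\mu(v)&=f(m^*\eta_\mu+\eta\cdot v)-\mathbb E'f(m^*\eta_\mu+\eta\cdot v),\\ \psi_\mu(v)&=\mathbb E'f(m^*\eta_\mu+\eta\cdot v)-\tfrac\beta2|m^*e^\mu+v|^2 .\end{aligned}$$
Apply Lemma 4.1 to each of the two exponentials in the hyperbolic cosine. Take $Y=\pm\beta(v-v_\mu)$, and let $\chi$ be the centered version of $-\beta|z|^2/2$. Then $d=M$ and $s,t\le C/\sqrt N$, so
$$\Delta_\mu=g_\mu(v_\mu)+\psi_\mu(v_\mu)+\tfrac12(\beta^2-\beta)U_\mu+r_\mu,\qquad\|r_\mu\|_{L^q(\eta)}\le C_q\sqrt M/N.\tag{4.3}$$

The function $\psi_\mu$ has bounded Hessian, and $\nabla\psi_\mu(0)=0$ because $f'(m^*)=\beta m^*$. The value $\psi_\mu(0)$ does not depend on $\mu$. Also $g_\mu(0)=0$. By Khintchine's inequality, the first two derivatives of $g_\mu$ are bounded as maps into $L^q(\eta)$. Since $U_\mu\le CM/N$, part (a) follows from (3.2).

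The second and third terms of (4.3) have means that do not depend on $\mu$. Proposition 4.2 therefore gives (b), as well as
$$\Delta_{\mu\nu}=g_\mu(v_\mu)-g_\nu(v_\nu)+O_p(\sqrt M/N).\tag{4.4}$$
The function
$$\Theta(v,v',\tilde v,\tilde v')=\mathbb E'\big[(g_\mu(v)-g_\nu(v'))(g_\mu(\tilde v)-g_\nu(\tilde v'))\big]\tag{4.5}$$
satisfies the hypotheses of Proposition 4.2(i). Together with (4.4), this gives (c).

For the lower bound on $\sigma^2$, note that $g_\mu(v)=\beta m^*\sum_{l\ne\mu}\eta_\mu\eta_lv^l$, up to an error of at most $C_0|v|^2$ in $L^2(\eta)$. Project onto the span of the $\eta_\mu\eta_l$ with $l\ne\mu,\nu$. If $\Pi$ deletes the coordinates $\mu$ and $\nu$, we get
$$\|g_\mu(v_\mu)-g_\nu(v_\nu)\|_{L^2(\eta)}\ge\beta m^*|\Pi v_\mu|-C_0\rho(|v_\mu|+|v_\nu|).$$
Since $\rho$ is small, (3.2) and (4.4) give $\sigma^2\ge cM/N$.

*Adding a column $\zeta$.* Write the new coordinate as $s/\sqrt N$, and put
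$$I(s)=\ln\big\langle\exp\{V_{N,M}(z)-V_{N,M+1}(z,s/\sqrt N)\}\big\rangle_\mu .$$
By Taylor's formula, the exponent equals
$$s\,\zeta\cdot\tau(z)-\tfrac12s^2\big(\beta-\beta^2+|\tau(z)|^2\big)+O(|s|^3/\sqrt N).$$
Apply Lemma 4.1 with $d=N$ and $Y=s(\tau-t_\mu)$, and with $\chi$ the centered version of $-s^2|\tau|^2/2$. Put $X_\mu=\zeta\cdot t_\mu$ and $D_\mu=\beta-\beta^2+|t_\mu|^2$. For $|s|\le L:=N^{1/10}$ and all $q\ge1$ we obtain
$$I(s)=sX_\mu-\tfrac12D_\mu s^2+r(s),\qquad\|r(s)\|_{L^q(\zeta)}\le C\sqrt q\,(1+s^4)/\sqrt N.\tag{4.6}$$
Since $|t_\mu-\beta m^*\xi^\mu/\sqrt N|\le C_0\rho$, we have
$$\big||t_\mu|^2-(\beta m^*)^2\big|+|D_\mu-\kappa|+|t_\mu\cdot t_\nu|\le C_0\rho\qquad(\mu\ne\nu).\tag{4.7}$$

Outside a negligible event, $\mathcal G_{N,M+1}$ holds, $|X_\mu|\le D_\mu L/4$, and $|r(s)|\le1$ at $s=1$ and $s=\pm L$. Lemma 3.2(ii) then allows us to replace the ball in $\mathbb R^{M+1}$ by the cylinder $B_\mu\times[-\rho,\rho]$, with relative error $e^{-cN}$.

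By Prékopa's theorem, $I$ is concave for $|s|\le\rho\sqrt N$. We have $I(0)=0$, $I(1)\ge-CL$ and $I(\pm L)\le-cL^2$. Hence the region $|s|>L$ makes a relative contribution of at most $e^{-cL^2}$ to $\int e^{I}$.

Let $P_\zeta$ be the Gaussian law with mean $X_\mu/D_\mu$ and variance $1/D_\mu$, conditioned on $[-L,L]$. Then
$$\Big|\ln\int e^{r}dP_\zeta\Big|\le\int|r|e^{|r|}dP_\zeta .$$
The variable $X_\mu$ is $C$-subgaussian. So, off the negligible event, the density of $P_\zeta$ at $s$ has $L^{2q}(\zeta)$-norm at most $C_qe^{-c_qs^2}$. By (4.6), $\|r(s)e^{|r(s)|}\|_{L^{2q}(\zeta)}\le C_q(1+s^4)/\sqrt N$. The inequalities of Minkowski and Cauchy–Schwarz now give, off the negligible event,
$$\Delta_\mu=\frac{X_\mu^2}{2D_\mu}-\frac12\ln D_\mu+\frac12\ln\frac{2\pi}N+r_\mu,\qquad\|r_\mu\|_{L^q(\zeta)}\le C_q/\sqrt N .$$

Part (a) follows. The $\mathbb E'$-mean of the main term is a Lipschitz function of $|t_\mu|^2$, so Proposition 4.2(ii) gives (b). The coordinates of $t_\mu$ are $O(N^{-1/2})$, and hence
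$$\operatorname{Cov}'(X_\mu^2,X_\nu^2)=2(t_\mu\cdot t_\nu)^2+O(1/N),$$
also when $\mu=\nu$. Proposition 4.2(ii) gives (c), and (4.7) gives $\sigma^2\ge c$. ∎

**Corollary 4.4.** *Consider successive elementary steps of total duration $T\le CM$, during which $N$ and $M$ change by at most a bounded factor. Let $\mu,\nu$ be present at the start.*

*(i) The largest change of $F_{\mu\nu}$ along the way is $O_p(\sqrt T)$.*

*(ii) Suppose that $c\le T\le C$ and that only the last step may add a column. Then the total increment satisfies (a)–(c) with $\epsilon=1$. Here $\sigma^2$ is the sum of the individual variances, and $\mathbb E'$ averages over all the new entries.*

**Proof.** Split the increment into a martingale and a sum of conditional means. By (b), the sum of the absolute values of the latter has $L^p$-norm at most $CT\sqrt{p/M}$. Burkholder's inequality and (a) give (i).

Conditionally on the initial system, the same inequality bounds the $L^q$-norm of the martingale by $C_q$ times the $\ell_2$-norm of the $L^q$-norms of its increments. With the inequalities of Minkowski and Jensen, this gives (a) in (ii). Part (b) is the triangle inequality. For (c), use the orthogonality of the martingale increments and sum the elementary estimates. ∎

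### 4.4. Coarse graining in the volume.

Call a function $\varphi$ *shift invariant* if it is unchanged when one constant is added to all coordinates. Let $|\varphi|_l$ be the sum of the absolute values of all its partial derivatives of order $l$. For an increment $\Delta$, put
$$W_1=\max|\mathbb E'\Delta_{\mu\nu}|,\qquad W_2=\max_{\mu\ne\nu}|\mathbb E'\Delta_{\mu\nu}^2-2\sigma^2|,\qquad J=\max|\Delta_{\mu\nu}| .$$
Shift invariance gives $\sum\partial_{\mu}\partial_\nu\varphi\,\Delta_\mu\Delta_\nu=-\frac12\sum\partial_{\mu}\partial_\nu\varphi\,\Delta_{\mu\nu}^2$. Taylor's formula therefore yields
$$\Big|\mathbb E'\varphi(x+\Delta)-\varphi(x)-\tfrac{\sigma^2}2\operatorname{Lap}\varphi(x)\Big|\le|\varphi|_1W_1+|\varphi|_2W_2+\mathbb E'\Big[J^3\sup_{0\le t\le1}|\varphi|_3(x+t\Delta)\Big],\tag{4.8}$$
where $\operatorname{Lap}$ is the Laplacian. Since $p$ is arbitrary, taking a maximum over polynomially many variables costs only a factor $M^{o(1)}$ in an $O_p$ bound.

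Now let $M(n)$ be admissible with $\alpha<\alpha_0$. Write $F(n)=F(n,M(n))$, and let $\mathcal F_n$ be generated by the matrix at volume $n$. We pass from $n$ to $n+1$ by adding a row, followed by a column if $M(n+1)>M(n)$. In the latter case we call $n+1$ a *birth time*.

Since $\ell(n)/n$ decreases, a large birth time $n$ is at distance at least $n/(2M(n))$ from the next one. We can therefore choose a deterministic *grid* $(n_j)$ that contains all large birth times and satisfies
$$n_{j+1}-n_j\asymp n_j/M(n_j),\qquad n_{j+1}-n_j\ge2 .$$
Corollary 4.4(ii) applies to each grid step. We write $\mathbb E_j,\mathbb P_j$ for conditioning on $\mathcal F_{n_j}$.

When we consider volumes $n\asymp N$, the letter $M$ means $M(N)$. Then $M(n)\asymp M$, and an interval $[xN,yN]$ with fixed $0<x<y$ contains of order $M$ grid points.

The next lemma says that prescribed moves of order one are possible. Put $n_j'=n_j+1$ if $\alpha>0$, and $n'_j=n_{j+1}-1$ if $\alpha=0$. No column is added between $n_j$ and $n'_j$. Let $\Delta'$ be the increment between these two volumes.

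**Lemma 4.5.** *Given $k$, $L$ and $\varepsilon>0$, there is $c>0$ such that the following holds w.o.p. For every $k$-set $S\subset\{1,\dots,M(n_j)\}$ and every $y\in[-L,L]^S$,*
$$\mathbb P_j\big(|\Delta'_{\mu\nu}-(y_\mu-y_\nu)|\le\varepsilon\text{ for all }\mu,\nu\in S\big)\ge c .$$

**Proof.** It suffices to treat one set $S$.

Suppose $\alpha=0$. Apply (4.8) row by row to $\varphi(x)=e^{i\theta\cdot x}$, where $\theta\in\mathbb R^S$ has sum zero. The conditional characteristic function of $\Delta'$ at $\theta$ differs from $\prod_i(1-\sigma_i^2|\theta|^2/2)$ by at most
$$C_\theta\,\mathbb E_j\sum_i(W_1+W_2+J^3).$$
Here the sum is over the rows added, and the maxima are over $S$.

By (b) and (c), the first two contributions are at most $M^{-1/4}$ w.o.p. By (a), the third has $L^p$-norm at most $C\sqrt{M/N}$ for $p=\frac13\ln M(n_j)$. Since $M/N\to0$, it is at most $(M/N)^{1/4}$ w.o.p. Thus, modulo constants, $\Delta'$ is conditionally asymptotic to an isotropic Gaussian of variance $\sum_i\sigma_i^2\asymp1$. This proves the claim.

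Suppose $\alpha>0$, and let $\Pi$ delete the coordinates in $S$. By Proposition 4.2(i), the variables $(v_\mu^l)^2$ and $\Pi v_\mu\cdot\Pi v_\nu$ are all within $N^{-1/4}$ of their means w.o.p. These means are controlled as follows.

- For $l\ne\mu$, exchangeability gives $\mathbb E(v_\mu^l)^2\le\rho^2/(M-1)$.
- For distinct $\mu,\nu\in S$, reversing the sign of $\xi^\nu$ reverses $\Pi v_\nu$ and preserves $\Pi v_\mu$. So $\mathbb E\,\Pi v_\mu\cdot\Pi v_\nu=0$.
- By (3.2), $c\le\mathbb E|\Pi v_\mu|^2\le\rho^2$.

Condition also on the entries $\eta_l$ with $l\in S$. By Lindeberg's theorem, $(\eta\cdot\langle z\rangle_\mu)_{\mu\in S}$ is asymptotically a Gaussian vector with bounded means and independent coordinates, whose variances are bounded above and below. By (4.3), $\Delta'_\mu$ is $f(\eta\cdot\langle z\rangle_\mu)$ plus a bounded $\mathcal F_{n_j}$-measurable number, up to an error that vanishes in $L^2(\eta)$. The claim follows because $f$ is continuous and has range $[0,\infty)$. ∎

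## 5. Comparison with independent Gaussians

In this section $(N,M)$ is a single pair with $M\le\alpha_0N$. Let $G$ be a standard Gaussian vector in $\mathbb R^M$, and put $2s^2=\mathbb EF_{12}^2$.

**Proposition 5.1.** *We have $s^2\asymp M$. Fix $K$, and let $\varphi$ be shift invariant, with*
$$M^{-K}\le\varphi\le M^K,\qquad|\varphi|_l\le KM^{-2l/5}\varphi\quad(l=1,2,3).$$
*Then $\mathbb E\varphi(F)=(1+o(1))\,\mathbb E\varphi(sG)$ as $M\to\infty$, uniformly in $N$ and $\varphi$.*

**Proof.** Let $X_i=\mathbb E[F\mid\xi_1,\dots,\xi_i]$ and $d_i=X_i-X_{i-1}$. The coordinates of $X_0$ are all equal.

Regard $\eta=\xi_i$ as a row added to the system of the other $N-1$ rows. The free energies of that smaller system do not involve $\xi_i$. So (4.4) gives
$$d_i^\mu-d_i^\nu=\mathbb E[g_\mu(v_\mu)-g_\nu(v_\nu)\mid\xi_1,\dots,\xi_i]+O_p(\sqrt M/N).$$
The second moment of the main term, given $\xi_1,\dots,\xi_{i-1}$, is a conditional expectation of the function $\Theta$ in (4.5). This function is evaluated on two systems that share their first $i-1$ rows and have independent remaining rows, so Proposition 4.2(i) applies.

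Put $2\sigma_i^2=\mathbb E(d_i^\mu-d_i^\nu)^2\le CM/N$. For the increment $d_i$ we obtain, in every fixed $L^p$,
$$W_1=0,\qquad W_2\le M^{1/2+o(1)}/N,\qquad J\le M^{o(1)}\sqrt{M/N}.$$
The Gaussian increment $\sigma_iG$ satisfies the same bounds.

We have $s^2=\sum\sigma_i^2\le CM$. For the lower bound, add the last $tN$ rows one at a time, with $t$ small and fixed. The martingale part of the change of $F_{12}$ is orthogonal to the initial value. By Proposition 4.3 its $L^2$-norm is at least $c\sqrt{tM}$, while the sum of the conditional means has norm at most $Ct\sqrt M$. Hence $s^2\ge cM$.

Let $\varphi_i(x)=\mathbb E\varphi\big(x+(\sum_{l>i}\sigma_l^2)^{1/2}G\big)$. These functions satisfy the same hypotheses as $\varphi$. In particular $\ln\varphi_i$ is $KM^{-2/5}$-Lipschitz in the maximum norm, and hence $\varphi_i\le C\varphi_{i-1}$.

Apply (4.8) to $\varphi_i$ at $X_{i-1}$, once with $d_i$ and once with $\sigma_iG$. The Laplacian terms agree. Along the segment, $\varphi_i$ changes by a factor of at most $\min(e^{KJM^{-2/5}},M^{2K})$, and this factor has bounded moments. Thus
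$$|\mathbb E\varphi_i(X_i)-\mathbb E\varphi_{i-1}(X_{i-1})|\le\mathbb E[\varphi_i(X_{i-1})W],\qquad\|W\|_p\le M^{-1/5+o(1)}/N .$$
By Hölder's inequality and the bounds on $\varphi_i$, the right side is at most $M^{2K/p}\|W\|_p\,\mathbb E\varphi_i(X_{i-1})$. For a large fixed $p$, this is at most $M^{-1/6}N^{-1}\mathbb E\varphi_{i-1}(X_{i-1})$. Multiplying the $N$ resulting estimates proves the proposition. ∎

Let $F_{(1)}\ge F_{(2)}\ge\cdots$ be the ordered free energies. For the rest of the paper, put
$$b=\sqrt{\ln M/M},\qquad\lambda=\ln M/\sqrt M,\qquad\mathcal N(x)=\sum_\mu e^{\lambda(x_\mu-\max x)} .$$

**Corollary 5.2.** *(i) For each fixed $l$, the variables $b(F_{(l)}-F_{(l+1)})$ are asymptotically tight in $(0,\infty)$ as $M\to\infty$.*

*(ii) For each fixed $p$, $\mathbb E\mathcal N(F)^p\le M^{o(1)}$.*

**Proof.** Let $\Lambda=M^{-2/5}$ and
$$\Psi_l(x)=\Lambda^{-1}\ln\sum_{|S|=l}\exp\Big(\Lambda\sum_{\mu\in S}x_\mu\Big).$$
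This differs from the sum of the $l$ largest coordinates by at most $l\Lambda^{-1}\ln M=o(1/\lambda)$. Its derivatives are cumulants of the indicators of a random $l$-set. Hence $|\Psi_l|_r\le C\Lambda^{r-1}$ for $r=1,2,3$.

For (i), apply Proposition 5.1 to $1+\chi\big(b(2\Psi_l-\Psi_{l-1}-\Psi_{l+1})\big)$, where $\chi\ge0$ is smooth and compactly supported. For independent Gaussians, $\sqrt{2\ln M}\,(G_{(l)}-G_{(l+1)})$ converges in law to an exponential variable. Since $s^2\asymp M$, the claim follows.

For (ii), apply Proposition 5.1 to $(\sum_\mu e^{\lambda(x_\mu-\Psi_1(x))})^p$, which is comparable with $\mathcal N^p$. It remains to bound $\mathcal N(sG)$, where $\lambda s\ge c\ln M$.

Let $y^2=2(1-\delta)\ln M$. Then $\max G\ge y$, except with probability $\exp(-M^{\delta/2})$. On that event, each index with $G_\mu\le y-1/c$ contributes at most $1/M$. The number of the other indices is binomial with mean $M^{\delta+o(1)}$. Since $\delta>0$ is arbitrary, (ii) follows. ∎

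## 6. Upper bounds on the probability of ties

A set $S\subset\{1,\dots,M(n)\}$ is *$L$-tied at $n$* if $F_\mu(n)\ge F_{(1)}(n)-L$ for all $\mu\in S$.

**Proposition 6.1.** *Given $k\ge1$ and $\varepsilon>0$, there is $\delta>0$ such that for large $N$*
$$\mathbb P\big(S\text{ is }M^\delta\text{-tied at some }n\in[N,2N]\big)\le M^{-\gamma(k)+\varepsilon}.\tag{6.1}$$
*For $k\le3$ this holds for every $k$-set $S\subset\{1,\dots,M(N)\}$. For $k\ge4$ it holds for every $k$-set $S\subset\{1,\dots,M(2N)\}$, and consequently*
$$\mathbb P\big(\text{some }k\text{-set is }M^\delta\text{-tied at some }n\in[N,2N]\big)\le CM^{-(k-3)/2+\varepsilon}.\tag{6.2}$$

**Proof.** Let $k\le3$. Cut $[N,2N]$ into $O(M^\delta)$ intervals of duration $O(M^{1-\delta})$. By Corollary 4.4(i), w.o.p. no difference $F_{\mu\nu}$ present at the start of an interval changes by more than $M^{1/2-\delta/4}$ during it. A tie as in (6.1) then forces $S$ to be $1/\lambda$-tied at the start of some interval.

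At a fixed volume, at most $e\mathcal N(F)$ indices lie within $1/\lambda$ of the maximum. By exchangeability and Corollary 5.2(ii), such a tie has probability at most $M^{-k+o(1)}$. This proves (6.1) for $k\le3$.

Let $k\ge4$. If $n_j\le n<n_{j+1}$, the same patterns are present at $n_j$ and at $n$. By Corollary 4.4(i), w.o.p. their differences change by at most $M^\delta$ in between. So it suffices to bound
$$\sum_{N/2\le n_j\le2N}\mathbb P(S\text{ is }2M^\delta\text{-tied at }n_j).\tag{6.3}$$
By exchangeability at each fixed volume, we may take $S=\{1,\dots,k\}$.

From volume $N/4$ on, we follow only the coordinates $x=(F_\mu)_{\mu\le M(\lceil N/4\rceil)}$. Let $\bar x_S$ be their mean over $S$. Put $\theta=k-3-\delta$, and define
$$\pi(x)=\prod_{\mu\in S}\frac{e^{\lambda x_\mu}}{\sum_\nu e^{\lambda x_\nu}},\qquad r(x)^2=M^{2\delta}+\sum_{\mu\in S}(x_\mu-\bar x_S)^2,\qquad\varphi=\pi r^{-\theta}.$$
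Exchangeability gives $\mathbb E\pi\le CM^{-k}$ at every volume.

The function $r$ depends on $k-1$ orthogonal directions, so $\operatorname{Lap}r^{-\theta}\le-\theta\delta\,r^{-\theta-2}$. It follows that
$$\operatorname{Lap}\varphi\le\varphi\,(-cr^{-2}+C\lambda/r+C\lambda^2),\qquad|\varphi|_l\le C\varphi\,(\lambda+1/r)^l\quad(l\le3).$$

Let $\omega=M^{-1/2+\delta}\ge\lambda$. For a grid step, w.o.p. $W_1,W_2\le\omega$ and $J\le M^{\delta/4}$. On this event $\pi$ and $r$ change by bounded factors along the segment in (4.8). The three error terms there then add up to at most
$$\varphi\,\big[C\omega(\lambda+1/r)+o(1)(\lambda+1/r)^2\big].$$
The derivatives of $\varphi$ are bounded, so the complementary event contributes less than any power of $1/M$ in expectation. Moreover,
$$r^{-\theta}(-cr^{-2}+C\omega/r+C\omega^2)\le-\tfrac c2r^{-\theta-2}+C'\omega^{\theta+2}.$$
Let $y_j=\mathbb E\varphi$ and $z_j=\mathbb E[\pi r^{-\theta-2}]$ at volume $n_j$, and put $B=M^{-k}\omega^{\theta+2}$. We have shown that
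$$y_{j+1}\le y_j-cz_j+CB.\tag{6.4}$$

The inequality $r^{-\theta}\le\omega^{-2}r^{-\theta-2}+\omega^\theta$ gives $z_j\ge\omega^2y_j-CB$. Hence $y_{j+1}\le(1-c\omega^2)y_j+CB$. There are at least $cM$ steps between $N/4$ and $N/2$, we have $M\omega^2=M^{2\delta}$, and $y_j\le1$. Therefore $y_j\le CB/\omega^2\le CMB$ for $n_j\ge N/2$. Summing (6.4) yields
$$\sum_{N/2\le n_j\le2N}z_j\le CMB .$$

If $S$ is $2M^\delta$-tied, then $r\le CM^\delta$ and $\pi\ge c\,\mathcal N(F)^{-k}$. By Corollary 5.2(ii), the last expression exceeds $M^{-\delta}$ w.o.p. So, up to an error smaller than any power of $1/M$, the sum (6.3) is at most
$$CM^{\delta(\theta+3)}MB\le M^{-k-(k-3)/2+C_k\delta}.$$
This proves (6.1). Summing over $S$ gives (6.2). ∎

## 7. Recurrence

Fix $k\ge3$, a strictly positive probability vector $w\in\mathbb R^k$, and $\varepsilon>0$. Let $\mathcal E_N$ be the event that
$$\Big\|\tilde w(n)-\sum_{l\le k}w_le^{\mu_l}\Big\|_1\le\varepsilon$$
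for some $n\in[N,2N]$ and some distinct $\mu_1,\dots,\mu_k$. Relabel the grid points in $[N,3N/2]$ as $n_0<\dots<n_T$, so that $T\asymp M$. Put
$$q_N=1/\ln M\quad\text{if }k=3,\qquad q_N=b^{k-3}\quad\text{if }k\ge4 .$$

**Proposition 7.1.** *Let $N\to\infty$. If $k\ge4$, let it do so along a sequence on which*
$$M(2N)-M(N)=o(Mb^{k-3}).\tag{7.1}$$
*Then for each $\varepsilon'>0$ there is $c>0$ such that, for large $N$, we have $\mathbb P_0(\mathcal E_N)\ge cq_N$ with probability at least $1-\varepsilon'$.*

**Remark.** We do not follow a fixed set of patterns. We follow the spread of whichever $k$ patterns are leading. When an outsider overtakes the last of them, the spread can only decrease. This is what avoids any loss in the borderline case $k=3$.

**Proof.** For a $k$-set $S$, let $R_S(x)^2=\sum_{\mu\in S}(x_\mu-\bar x_S)^2$. Let $R(x)$ be this quantity for a set of $k$ largest coordinates, and put $R_j=R(F(n_j))$.

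*Step 1. Regular times.* Choose $\delta$ so that (6.2), for $k+1$, gives a bound $CM^{-(k-3)/2-1/4}$. Let $C_1$ be a large constant, and let $H\ge1$ be a large constant to be chosen after $C_1$. Call $j$ *regular* if the following $\mathcal F_{n_j}$-measurable conditions hold.

1. For the next grid step, $W_1\le C_1b$, $W_2\le M^{-1/4}$ and $\max_{\mu,\nu}\mathbb E_j|\Delta_{\mu\nu}|^3\le C_1$.
2. With $\mathbb P_j$-probability at least $1-M^{-k-1}$, no difference $F_{\mu\nu}$ changes by more than $M^{\delta/2}$ at any time during that step.
3. The conclusion of Lemma 4.5 holds, with accuracy $\varepsilon/10$ and $L=4H+\max_l|\ln w_l|$.
4. $F_{(1)}(n_j)-F_{(k+1)}(n_j)>M^\delta$.

For condition 1, apply Markov's inequality to (a) and (b) with $p=\ln M(n_j)$, and to (c) with a large fixed $p$. If $C_1$ is large, the condition fails somewhere with probability at most $M^{-k}$. Conditions 2 and 3 hold w.o.p., and condition 4 is covered by (6.2). Hence
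$$\mathbb P(\text{some }j\le T\text{ is not regular})\le CM^{-(k-3)/2-1/4}.\tag{7.2}$$

*Step 2. Changes among the leaders.* Let $j$ be regular, and let $S$ be a set of $k$ leaders at $n_j$. Let $x'$ be the vector of free energies at $n_{j+1}$ of the patterns that were present at $n_j$. We claim that, on the event in condition 2,
$$R(x')\le R_S(x').\tag{7.3}$$
By condition 4, the mean over $S$ at volume $n_j$ exceeds every outside coordinate by at least $M^\delta/k$. So after the step every outside coordinate is still below $\bar x'_S$.

The new leaders are obtained by exchanging some members of $S$ for outsiders. Each exchange replaces a value by a larger one that is still below $\bar x'_S$. The sum of squared distances to $\bar x'_S$ does not increase. The sum of squared distances to the new mean is no larger than that, which proves (7.3).

*Step 3. A subharmonic function.* Define
$$\phi(r)=\int_r^\infty t^{2-k}\exp(-Hbt+H/t)\,dt,\qquad\bar\phi(r)=\phi(\max(r,H)).$$
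The function $\phi$ is decreasing and convex, and $|\phi'|\ge Hb\phi$. In dimension $k-1$,
$$\operatorname{Lap}\phi(|y|)=H(b+r^{-2})|\phi'(r)|,\qquad r=|y| .$$

Let $r\ge2H$ and $\omega=1/r+Hb$. Within distance $1/(2\omega)$ of $y$, the derivatives of $\phi(|\cdot|)$ of order $l=1,2,3$ are bounded by $C|\phi'(r)|\omega^{l-1}$, where $C$ does not depend on $H$. For all $h$, convexity and monotonicity give $\bar\phi(|y+h|)\ge\phi(r)-|\phi'(r)||h|$.

Use the derivative bounds for $|h|\le1/(2\omega)$, and the last inequality otherwise. In both cases, $\bar\phi(|y+h|)$ is at least its second order Taylor polynomial minus $C|\phi'(r)|\omega^2|h|^3$.

Suppose that $j$ is regular and $r=R_j\ge2H$. Computing as in (4.8) and using condition 1, we get
$$\mathbb E_j\bar\phi(R_S(x'))-\phi(r)\ge|\phi'(r)|\big[cH(b+r^{-2})-C(b+M^{-1/4}\omega+\omega^2)\big].$$
For large $M$, the error inside the bracket is at most $C'(b+r^{-2})$, with $C'$ independent of $H$. For large $H$, the right side is therefore at least $b|\phi'(r)|\ge Hb^2\phi(r)$. By (7.3) and condition 2,
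$$\mathbb E_j\bar\phi(R_{j+1})\ge(1+Hb^2)\bar\phi(R_j)-\phi(H)M^{-k-1}-\mathbb E_jY_{j+1}.\tag{7.4}$$
Here $Y_{j+1}$ accounts for a new pattern. It equals $\bar\phi(R(x'))$ if $n_{j+1}$ is a birth time and fewer than $k$ old patterns have free energy at least that of the new one. Otherwise $Y_{j+1}=0$.

*Step 4. New patterns.* Let $\vartheta=(1+Hb^2)^{-1}$. We show that
$$\sum_{j=1}^T\vartheta^j\,\mathbb EY_j=o(b^{k-3}).\tag{7.5}$$
At a birth time, at most $k$ indices can have the property required of the new pattern. If one of them is removed, the $k$ remaining leaders are among the first $k+1$ coordinates. Their spread $R$ is then at least $d/2$, where $d$ is the smallest of the first $k$ gaps. By exchangeability,
$$\mathbb EY_j\le CM^{-1}\,\mathbb E\bar\phi(d/2).$$

For $k\ge4$ we have $\bar\phi\le C$, so (7.1) gives (7.5).

For $k=3$ we have $\bar\phi\le C\ln M$ and $\bar\phi(r)\le C(1+\ln_+(1/(br)))$. By Corollary 5.2(i), $\mathbb E\bar\phi(d/2)=o(\ln M)$. Since $\sum_j\vartheta^j\le CM/\ln M$, (7.5) holds in this case too.

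*Step 5. Optional stopping.* Let $j^*$ be the first $j$ that is not regular, or has $R_j\le2H$, or equals $T$. Let $\mathcal H$ be the event that $j^*$ is regular and $R_{j^*}\le2H$. We have $\vartheta^T\le M^{-cH}$, and we take $H$ so large that this is at most $M^{-k}$.

Multiply (7.4) by $\vartheta^{j+1}$ and sum over $j<j^*$. By (7.2) and (7.5),
$$\phi(H)\,\mathbb P_0(\mathcal H)\ge\bar\phi(R_0)-W,\qquad W\ge0,\quad\mathbb EW=o(b^{k-3}).$$
By Corollary 5.2(i), there is $L'$ such that $R_0\le L'/b$ with probability at least $1-\varepsilon'/2$. On that event, $\bar\phi(R_0)\ge\phi(L'/b)\ge cb^{k-3}$. Moreover $b^{k-3}/\phi(H)\ge cq_N$. So $\mathbb P_0(\mathcal H)\ge cq_N$ with probability at least $1-\varepsilon'$.

*Step 6. Prescribing the weights.* On $\mathcal H$, the $k$ leaders $\mu_1,\dots,\mu_k$ lie within $4H$ of one another. All other patterns lie at least $M^\delta-4H$ below them.

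By conditions 2 and 3, with conditional probability at least $c$ two things happen at volume $n'_{j^*}\le2N$. Each $F_{\mu_l\mu_1}$ is within $\varepsilon/10$ of $\ln(w_l/w_1)$, and the other patterns are still at least $M^\delta/2$ below. Their total weight is then at most $CMe^{-M^\delta/2}$, so $\mathcal E_N$ occurs. Hence $\mathbb P_0(\mathcal E_N)\ge c\,\mathbb P_0(\mathcal H)$. ∎

## 8. Proofs of the theorems

By (3.1) we may work with $\tilde w$ instead of $w$. We use the blocks $[N,2N]$ with $N=2^j$.

**Proof of Theorem 2.1.** Let $k=3$ in case (i), and $k=3+\lfloor2/a\rfloor$ in case (ii). In both cases $\sum_jM(2^j)^{-(k-2)/2+\varepsilon}<\infty$ for small $\varepsilon$. Apply (6.2) with $k+1$, and the Borel–Cantelli lemma. Almost surely,
$$F_{(1)}(n)-F_{(k+1)}(n)\ge cM(n)^\delta\quad\text{for all large }n .$$
The weight outside the first $k$ patterns is at most $M(n)e^{-cM(n)^\delta}$, which tends to zero. This gives relative compactness, and shows that all limit points lie in $\Sigma_k$.

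For the converse, we check that Proposition 7.1 applies along a set of $j$ of density one, with $q_N\ge c/j$. For $k=3$ this follows from $M\le N$.

For $k\ge4$ we have $M\asymp j^a$ and $a(k-3)\le2$, so $b^{k-3}\ge c\sqrt{\ln j}/j$. If $a\ge1$, then $M(2N)-M(N)\le CM/j$. If $a<1$, then $M(2N)=M(N)$ outside a set of $j$ of density zero. In either case (7.1) holds.

For these $j$, let $P_j$ be the conditional probability in Proposition 7.1. Let $D$ be the event $\sum_jP_j\le L$. For large $j$,
$$\mathbb E[P_j1_D]\ge\frac cj\,(\mathbb P(D)-\varepsilon').$$
The left sides have sum at most $L$, while $\sum1/j$ diverges along our set. So $\mathbb P(D)\le\varepsilon'$. Since $L$ and $\varepsilon'$ are arbitrary, $\sum_jP_j=\infty$ almost surely.

The event $\mathcal E_{2^j}$ is measurable at the first grid point of the next block. By Lévy's conditional Borel–Cantelli lemma, $\mathcal E_{2^j}$ occurs infinitely often. Let $w$ run through a countable dense set of strictly positive vectors, and let $\varepsilon\downarrow0$. The set of limit points is closed, so it contains $\Sigma_k$. ∎

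**Proof of Theorem 2.2.** For (ii), the bound (6.1) with $k=1$ is summable in $j$. So $w_\mu(N)\to0$ almost surely, for each $\mu$. A compact subset of $\ell_2$ meets only finitely many of the uniformly separated balls of radius $\rho$ around the points $\pm m^*e^\mu$. By (2.1), its $\mathcal Q_N$-mass tends to zero. Hence no subsequence is tight.

In (i) the load is zero, so (2.1) holds for every $r>0$. Since $\mathcal Q_N$ is symmetric, its bounded Lipschitz distance from
$$\sum_\mu w_\mu(N)\,\tfrac12(\delta_{m^*e^\mu}+\delta_{-m^*e^\mu})$$
tends to zero. The atoms are uniformly separated. It therefore suffices to find the $\ell_1$ limit points of the unordered vector $\tilde w(N)$.

Let $S$ be a fixed set of size $k^*+1$. Since $a\gamma(k^*+1)>1$, the bound (6.1) is summable in $j$. So $\min_{\mu\in S}\tilde w_\mu(N)\to0$ almost surely. There are countably many such sets, so every limit point has at most $k^*$ nonzero entries.

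Conversely, let $w$ have exactly $k\le k^*$ nonzero entries. Consider a block with $M(2N)=M(N)$; these $j$ have density one. Apply Proposition 7.1 to the nonzero entries of $w$ if $k\ge3$, and to a nearby strictly positive vector in $\mathbb R^3$ if $k<3$.

In such a block the whole process $(F_\mu(n))_{N\le n\le2N}$ is exchangeable in $\mu$. There are at most $M^k$ ways to assign the $k$ labels. Hence
$$\mathbb P\big(\|\tilde w(n)-w\|_1\le2\varepsilon\text{ for some }n\in[N,2N]\big)\ge M^{-\gamma(k)-o(1)}=j^{-a\gamma(k)-o(1)}.\tag{8.1}$$
Choose a set $\mathcal J$ of such $j$ with two properties. Each $j\in\mathcal J$ exceeds its predecessor $j^-$ by at least $(\ln j)^2$, and every large interval $[x,2x]$ contains $x^{1-o(1)}$ elements of $\mathcal J$. Since $a\gamma(k)<1$, the sum of (8.1) over $\mathcal J$ diverges.

For each $j\in\mathcal J$, form a modified system in which the first $2^{j^-+1}$ rows are replaced by fresh independent rows. The modified events in (8.1) are independent and have the original probabilities. So infinitely many of them occur, almost surely.

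It remains to undo the modification. At a fixed volume in the block, both systems are obtained from their common rows by adding $2^{j^-+1}$ rows. These steps have total duration $CM2^{j^--j}\le1/M$. By Corollary 4.4(i), the two values of $F_{\mu\nu}$ differ by $O_p(M^{-1/2})$.

Apply this at $M^2$ approximately equally spaced volumes. Between consecutive ones the duration is $O(1/M)$, so Corollary 4.4(i) also bounds the oscillation in each system by $O_p(M^{-1/2})$. Thus w.o.p. all the $F_{\mu\nu}$ of the two systems agree within $M^{-1/4}$ throughout the block. Since $M\asymp j^a$, the failure probabilities are summable.

Consequently $\|\tilde w(n)-w\|_1\le3\varepsilon$ for infinitely many $n$, almost surely. Letting $w$ run through a countable dense set and $\varepsilon\downarrow0$ completes the proof. ∎
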